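# Minimax Rates for Learning Personalized Sparse Masks in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse federated learning gives each edge device its own masked copy of a shared model. The convergence theorem of FedLPS (Xue et al., 2024) bounds the squared gradient at the clients' optimal masks by $O(R^{-1/2})$ after $R$ rounds. However, its step-size condition can hold only if the masks in use already give nearly the same gradients as the optimal ones. We remove this condition, along with bounded gradients and bounded heterogeneity, and determine the cost of learning the masks from noisy losses and gradients. With $N$ queries per client, our method attains $O(N^{-1/2})$ when the optimal masks do not depend on the model, and $O(N^{-2/5})$ with no assumption on them. It reaches gradient norm $\epsilon$ in $O(\epsilon^{-2})$ rounds, where the FedLPS bound needs order $\epsilon^{-4}$. Both rates in $N$ are optimal up to logarithms among all randomized algorithms, already with two masks per client, once the number of clients is at least polylogarithmic in $1/\epsilon$.

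## I. Introduction

Edge devices differ in their hardware and in their data. Personalized sparsification addresses both differences in Federated Learning (FL): the server keeps one model, and each client extracts an affordable submodel with a binary mask. FedLPS [1] learns these masks during training, and Theorem 1 of [1] bounds the gradient of the average loss at the optimal masks.

A guarantee of this kind faces two difficulties. (1) **Noisy comparisons**: two masks can have almost equal losses and very different gradients. (2) **Moving targets**: the best mask can change with the model, so old comparisons lose their value.

Prior analyses place these difficulties in a hypothesis or in a residual term. FedLPS and the earlier FedSpa [2] tie the step size to a ratio involving the unknown optimal masks. Other results give convergence to a neighborhood of a stationary point [3], [4], [5], or treat masks drawn from a prescribed scheme [6].

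We propose Score-based Mask Selection for FL (FedSMS), which keeps a loss estimate for each candidate mask. Its mask rule differs from that of FedLPS, and it requires minibatch losses to have bounded variance $\tau^2$. Below, $K$ is the number of clients, $L$ the smoothness constant, $\Delta$ the initial suboptimality and $\sigma^2$ the gradient variance. For a bounded number of candidate masks per client and small $\epsilon$, our contributions are these.

- **Fixed optimal masks.** The quantity bounded in [1] is at most $\epsilon^2$ after $O(L\Delta/\epsilon^2)$ rounds and $O\big((L\Delta\sigma^2/K+L^2\tau^2)/\epsilon^4+L\Delta/\epsilon^2\big)$ queries per client. No loss gap between masks is needed (Theorem 1).
- **Arbitrary optimal masks.** The same number of rounds and $O(L^2\Delta\sigma\tau/\epsilon^5)$ queries per client make the gradient small for every choice of exactly optimal masks (Theorem 2).
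- **Matching lower bounds.** The costs $L^2\tau^2/\epsilon^4$ and $L^2\Delta\sigma\tau/\epsilon^5$ are necessary up to logarithms for every $K$ above a polylogarithmic threshold. In particular, mask learning has no polynomial speedup in $K$ (Theorem 3).

## II. Preliminaries and Problem Formulation

Client $k\in\{1,\dots,K\}$ has a loss $F_k:\mathbb R^d\to\mathbb R$ and a nonempty family $\mathcal M_k\subseteq\{0,1\}^d$ of at most $M$ affordable masks. A family may mix sparse patterns and sparse ratios. As in the proofs of [1], all clients take part in each round.

**Personalization Target.** Put $f_{k,m}(\omega)=F_k(m\odot\omega)$, so that $\nabla f_{k,m}(\omega)=m\odot\nabla F_k(m\odot\omega)$. For a *profile* $\mathbf m\in\prod_k\mathcal M_k$, write $f_{\mathbf m}=\frac1K\sum_k f_{k,m_k}$. We use the same averaging convention for scores and gradient estimates. The objective and the stationarity measure are

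$$
\Phi(\omega)=\min_{\mathbf m}f_{\mathbf m}(\omega),\qquad
\mathcal G(\omega)=\max\big\{\|\nabla f_{\mathbf m}(\omega)\|:\ f_{\mathbf m}(\omega)=\Phi(\omega)\big\}. \tag{1}
$$

Thus $\mathcal G$ is the norm of the average gradient at the optimal masks, with ties resolved in the worst way. It equals the steepest descent slope of $\Phi$.

**Query Model.** A query by client $k$ at $(m,\omega)$ is one minibatch pass through a submodel. It returns estimates of $f_{k,m}(\omega)$ and $\nabla f_{k,m}(\omega)$.

An algorithm with *budget* $N$ runs for $N$ steps, with one query per client in each step. Queries may depend on a random seed and on all earlier answers of all clients. This includes every FL protocol with $R$ rounds and $E$ queries per client per round, with $N=ER$.

**The FedLPS Guarantee.** Theorem 1 of [1] assumes smoothness, bounded gradient noise, bounded heterogeneity and a gradient bound $H$. For a fixed optimal profile $\mathbf m^*$, it states

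$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f_{\mathbf m^*}(\omega^r)\|^2
\le\frac{\phi\Delta}{\sqrt{ER}}+\frac{\varphi}{\sqrt R}\Big(2H^2+\frac{\sigma^2}{KE}\Big)+O(1/R), \tag{2}
$$

provided $\eta_r^2\le1/(24ERV_rL^2)$. Here $\phi=4\sqrt6L\max_r\sqrt{V_r}$ and $\varphi=\max_r\sqrt{E/(6V_r)}$.

Call the difference between a client's masked gradient in use and its gradient at the optimal mask the *mask error*. Then $V_r$ is the largest ratio of the squared mask error to $\|\nabla F_k(\omega^r_{k,l})-\nabla F_k(\omega^{r+1})\|^2$, over clients $k$ and local iterates $\omega^r_{k,l}$.

At the first local step, the squared mask error is therefore at most $V_rL^2\|\omega^{r+1}-\omega^r\|^2$. The update is $\eta_r$ times a sum of $E$ averaged stochastic gradients. So the step-size condition forces the expected squared mask error to be at most $E(H^2+\sigma^2)/(12R)$, even in the first round.

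Moreover, $\phi\varphi\ge4L\sqrt E$, so the right side of (2) is at least

$$
4\sqrt{\frac{L\Delta}{R}\Big(2H^2+\frac{\sigma^2}{KE}\Big)}. \tag{3}
$$

Hence (2) needs $\Omega(L\Delta H^2/\epsilon^4)$ rounds, however large $E$ and $K$ are.

## III. The FedSMS Framework

### A. Overview

Fix a batch size $n$ and let $E=2Mn$. In round $r$, client $k$ makes $n$ queries at $(m,\omega^r)$ for every $m\in\mathcal M_k$. Let $\ell^r_{k,m}$ and $g^r_{k,m}$ be the average loss and the average gradient.

The client then updates a score $Q^r_{k,m}$ for each mask. Its personalized model is $\hat m_k^r\odot\omega^r$, where the *leader* $\hat m^r_k$ is a mask of lowest score. Ties are broken by a fixed rule. The framework has two modes.

### B. Leader Mode for Fixed Optimal Masks

The score is the running average $Q^r_{k,m}=\frac1{r+1}\sum_{s=0}^r\ell^s_{k,m}$. Each client uploads the average gradient of $E/2$ fresh queries at $(\hat m_k^r,\omega^r)$. The server averages these vectors and takes a gradient step of size $\eta$.

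### C. Optimistic Mode for Changing Optimal Masks

**Transported Scores.** Old losses are carried to the current model by integrating gradients along the server's path. Fix an integer window $W\ge1$. Let $j=r\bmod W$ and $u^r=\omega^r-\omega^{r-1}$.

If $j=0$, set $Q^r_{k,m}=\ell^r_{k,m}$. Otherwise let $\bar g^r_{k,m}$ average the gradients of $n$ fresh queries at the points $\omega^{r-1}+(i/n)u^r$, $i=1,\dots,n$, and set

$$
Q^r_{k,m}=\frac{j}{j+1}\Big(Q^{r-1}_{k,m}+\langle\bar g^r_{k,m},u^r\rangle\Big)+\frac{1}{j+1}\ell^r_{k,m}. \tag{4}
$$

**Global Aggregation.** The server receives the scores and the vectors $g^r_{k,m}$, and computes

$$
\mathbf m^r\in\arg\min_{\mathbf m}\Big\{Q^r_{\mathbf m}-\frac{\|g^r_{\mathbf m}\|^2}{8L}\Big\},\qquad
\omega^{r+1}=\omega^r-\frac{g^r_{\mathbf m^r}}{2L}. \tag{5}
$$

The bonus favors profiles that promise a large decrease. The server therefore makes progress whenever an optimal profile has a large gradient, even if it cannot tell which profile is optimal.

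## IV. Further Analysis

### A. Cost Analysis

**Local Computation Cost.** Each client makes at most $E$ queries per round, all on affordable submodels. Our bounds are polynomial in $M$. Exact optimization over all masks of a given ratio is NP-hard in general, since the densest subgraph problem of prescribed size is a quadratic special case. Section IV-C gives a guarantee for such large families.

**Communication Cost.** A client uploads one sparse gradient per round in leader mode. In optimistic mode it uploads at most $M$ sparse gradients and $M$ scores.

**Global Cost.** The search in (5) uses no queries, but ranges over up to $M^K$ profiles. Remark 1 reduces it to at most $KM$ profiles, at the price of a factor $4K^2$ in the error bound.

### B. Convergence Analysis

The constants $L,\Delta,\sigma,\tau$ are positive throughout.

**Assumption 1 (Smoothness).** Each $\nabla F_k$ is $L$-Lipschitz, and $\Phi(\omega^0)-\inf\Phi\le\Delta$.

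**Assumption 2 (Unbiased Queries).** Each query uses fresh independent randomness. Its loss and gradient are unbiased, with variances at most $\tau^2$ and $\sigma^2$, respectively.

**Assumption 3 (Fixed Optimal Masks).** There is a profile $\mathbf m^*$ with $f_{\mathbf m^*}(\omega)=\Phi(\omega)$ for all $\omega$.

Assumption 3 formalizes the use in [1] of one optimal mask per client for the whole run. It is restrictive, and Theorem 2 does not use it.

By Assumption 1, every $f_{k,m}$ is $L$-smooth. Gradients thus grow at most linearly, so all iterates have finite second moments by induction.

We first show that, for fixed optimal masks, the loss gap controls the mask error.

**Lemma 1.** *Under Assumptions 1 and 3, for every profile $\mathbf m$ and every $\omega$,*

$$
\|\nabla f_{\mathbf m}(\omega)-\nabla f_{\mathbf m^*}(\omega)\|^2\le4L\big(f_{\mathbf m}(\omega)-f_{\mathbf m^*}(\omega)\big).
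$$

*In particular, $\mathcal G=\|\nabla f_{\mathbf m^*}\|$.*

*Proof.* The function $h=f_{\mathbf m}-f_{\mathbf m^*}$ is nonnegative and $2L$-smooth. Hence

$$
0\le h\big(\omega-\nabla h(\omega)/(2L)\big)\le h(\omega)-\|\nabla h(\omega)\|^2/(4L).\qquad\blacksquare
$$

**Theorem 1.** *Under Assumptions 1–3, leader mode with $\eta=\min\{1/L,\sqrt{KE\Delta/(L\sigma^2R)}\}$ satisfies*

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f_{\mathbf m^*}(\omega^r)\|^2
\le\frac{2L\Delta}{R}+4\sqrt{\frac{L\Delta\sigma^2}{KER}}+\frac{16(M-1)\sqrt M\,L\tau}{\sqrt{ER}}. \tag{6}
$$

*Proof.* **Bounding the loss of the leaders.** Fix $k$ and $m\ne m_k^*$. Let $h^s=f_{k,m}(\omega^s)-f_{k,m_k^*}(\omega^s)\ge0$ and

$$
Z^r=\sum_{s=0}^r\big(h^s-\ell^s_{k,m}+\ell^s_{k,m_k^*}\big).
$$

This is a martingale whose increments have variance at most $2\tau^2/n$. If $m$ leads in round $r$, then $\sum_{s\le r}h^s\le Z^r$.

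Apply this to the last round in which $m$ leads. The total excess loss over all rounds led by $m$ is at most $\max_{r<R}|Z^r|$. By Doob's inequality, its expectation is at most $2\sqrt{2R\tau^2/n}=4\tau\sqrt{MR/E}$. Summing over $m$, averaging over $k$ and applying Lemma 1 gives

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f_{\hat{\mathbf m}^r}(\omega^r)-\nabla\Phi(\omega^r)\|^2
\le\frac{16(M-1)\sqrt M\,L\tau}{\sqrt{ER}}. \tag{7}
$$

**Bounding the descent.** Given the past and the leaders, the server's vector has mean $\nabla f_{\hat{\mathbf m}^r}(\omega^r)$ and variance at most $2\sigma^2/(KE)$. Since $\Phi=f_{\mathbf m^*}$ is $L$-smooth and $\eta L\le1$,

$$
\mathbb E\Phi(\omega^{r+1})\le\mathbb E\Big[\Phi(\omega^r)-\frac\eta2\|\nabla\Phi(\omega^r)\|^2+\frac\eta2\|\nabla f_{\hat{\mathbf m}^r}(\omega^r)-\nabla\Phi(\omega^r)\|^2\Big]+\frac{L\eta^2\sigma^2}{KE}.
$$

Telescoping bounds the left side of (6) by $2\Delta/(\eta R)+2L\eta\sigma^2/(KE)$ plus the right side of (7). The choice of $\eta$ gives (6). $\blacksquare$

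Compared with (3), the term $H^2$ is gone, and the cost of learning the masks vanishes as $E$ grows.

We now drop Assumption 3. For optimistic mode, define

$$
a_r=\frac1K\sum_k\max_{m\in\mathcal M_k}|Q^r_{k,m}-f_{k,m}(\omega^r)|,\qquad
S=\frac1R\sum_{r=1}^R\mathbb E\|u^r\|^2 .
$$

**Lemma 2.** *Under Assumptions 1–2, if $W\le R$, then*

$$
\bar a:=\frac1R\sum_{r=0}^{R-1}\mathbb Ea_r\le4\tau\sqrt{\frac M{nW}}+\sigma\sqrt{\frac{MWS}{n}}+\frac{LWS}{2n}.
$$

*Proof.* Fix $(k,m)$ and omit these subscripts. Let $\xi^r=\ell^r-f(\omega^r)$ and $\zeta^r=\langle\bar g^r,u^r\rangle-f(\omega^r)+f(\omega^{r-1})$. With $j=r\bmod W$ and $r_0=r-j$, unrolling (4) yields

$$
Q^r-f(\omega^r)=\frac1{j+1}\sum_{i=0}^j\xi^{r_0+i}+\sum_{i=1}^j\frac{i}{j+1}\zeta^{r_0+i}.
$$

The $\xi^r$ are martingale differences with variance at most $\tau^2/n$. Each $\zeta^r$ is the sum of two parts:

- a martingale difference with conditional variance at most $\sigma^2\|u^r\|^2/n$;
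- the error of an $n$-point Riemann sum of an $L\|u^r\|^2$-Lipschitz function on $[0,1]$, which is at most $L\|u^r\|^2/(2n)$ in absolute value.

Put $S_r=\sum_{i=1}^j\mathbb E\|u^{r_0+i}\|^2$. Applying $\mathbb E\max_m|X_m|\le(\sum_m\mathbb EX_m^2)^{1/2}$ to each of the two martingale sums gives

$$
\mathbb Ea_r\le\tau\sqrt{\frac{M}{n(j+1)}}+\sigma\sqrt{\frac{MS_r}{n}}+\frac{LS_r}{2n}.
$$

The average of $(j+1)^{-1/2}$ over the rounds is at most $2\sqrt W\lceil R/W\rceil/R\le4/\sqrt W$. The average of $S_r$ is at most $WS$. Jensen's inequality finishes the proof. $\blacksquare$

Let $\Gamma_r=f_{\hat{\mathbf m}^r}(\omega^r)-\Phi(\omega^r)\ge0$ be the excess loss of the deployed masks. The next theorem controls it together with $\mathcal G$.

**Theorem 2.** *Under Assumptions 1–2, optimistic mode with $W\le R$ and $n\ge6W$ satisfies*

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\big[\mathcal G(\omega^r)^2+8L\Gamma_r\big]
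\le\frac{16L\Delta}{R}+192L\tau\sqrt{\frac{M}{nW}}+\frac{154M\sigma^2W}{n}. \tag{8}
$$

*Proof.* Let $b_r^2=\frac1K\sum_k\sum_m\|g^r_{k,m}-\nabla f_{k,m}(\omega^r)\|^2$. Then $\mathbb Eb_r^2\le M\sigma^2/n$. Simultaneously for all profiles,

$$
|Q^r_{\mathbf m}-f_{\mathbf m}(\omega^r)|\le a_r,\qquad\|g^r_{\mathbf m}-\nabla f_{\mathbf m}(\omega^r)\|\le b_r .
$$

**For the selected profile**, write $g=g^r_{\mathbf m^r}$. Smoothness and $b_r\|g\|/2\le\|g\|^2/8+b_r^2/2$ give

$$
\begin{aligned}
\Phi(\omega^{r+1})\le f_{\mathbf m^r}(\omega^{r+1})
&\le f_{\mathbf m^r}(\omega^r)-\frac{3\|g\|^2}{8L}+\frac{b_r\|g\|}{2L}\\
&\le\Big(Q^r_{\mathbf m^r}-\frac{\|g\|^2}{8L}\Big)+a_r-\frac L2\|u^{r+1}\|^2+\frac{b_r^2}{2L}.
\end{aligned}
\tag{9}
$$

**For an optimal profile** $\mathbf m^\circ$ attaining $\mathcal G(\omega^r)$, we have $Q^r_{\mathbf m^\circ}\le\Phi(\omega^r)+a_r$ and $\|g^r_{\mathbf m^\circ}\|^2\ge\frac12\mathcal G(\omega^r)^2-b_r^2$. By (5), the bracket in (9) is therefore at most

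$$
\Phi(\omega^r)+a_r-\frac{\mathcal G(\omega^r)^2}{16L}+\frac{b_r^2}{8L}.
$$

The leaders minimize the score, so $\Gamma_r\le2a_r$. Consequently,

$$
\frac{\mathcal G(\omega^r)^2+8L\Gamma_r}{16L}\le\Phi(\omega^r)-\Phi(\omega^{r+1})-\frac L2\|u^{r+1}\|^2+3a_r+\frac{5b_r^2}{8L}.
$$

**Averaging over rounds**, the expectation of the right side is at most

$$
\frac\Delta R-\frac{LS}2+3\bar a+\frac{5M\sigma^2}{8Ln}.
$$

By Lemma 2, Young's inequality and $n\ge6W$,

$$
3\bar a\le12\tau\sqrt{\frac M{nW}}+\Big(\frac{LS}4+\frac{9M\sigma^2W}{Ln}\Big)+\frac{LS}4 .
$$

The terms in $S$ cancel. Multiplying by $16L$ proves (8). $\blacksquare$

To express (8) as a complexity bound, set

$$
\epsilon_0=\min\Big\{\sigma,\frac{L\tau}{\sigma},\frac{\Delta\sigma}{\tau}\Big\},\qquad
N_\epsilon=\frac{L^2\Delta\sigma\tau}{\epsilon^5}. \tag{10}
$$

**Corollary 1.** *For $\epsilon\le\epsilon_0$, the left side of (8) can be made at most $\epsilon^2$ with $O(L\Delta/\epsilon^2)$ rounds and budget $O(M^2N_\epsilon)$.*

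*Proof.* Take

$$
R=\Big\lceil\frac{48L\Delta}{\epsilon^2}\Big\rceil,\qquad
W=\Big\lceil\frac{L\tau}{\sigma\epsilon}\Big\rceil,\qquad
n=\Big\lceil\frac{576^2ML\sigma\tau}{\epsilon^3}\Big\rceil .
$$

Since $\epsilon\le\epsilon_0$, each number is at least one before rounding, and $W\le R$ and $n\ge6W$ hold. Each term on the right of (8) is at most $\epsilon^2/3$. The budget is $2MnR=O(M^2N_\epsilon)$. $\blacksquare$

For large budgets $N$, a uniformly random iterate thus has $\mathbb E\mathcal G^2=O\big((M^2L^2\Delta\sigma\tau/N)^{2/5}\big)$. A smaller limit on queries per round can be met by spreading one round over several. Without transport, that is with $W=1$, the bound (8) gives only order $\epsilon^{-6}$.

**Remark 1 (Polynomial-Time Aggregation).** Restrict (5) to profiles that differ from $\hat{\mathbf m}^r$ in at most one client. Let $\mathbf m^{(k)}$ be $\hat{\mathbf m}^r$ with client $k$ switched to $m_k^\circ$. Then

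$$
\nabla f_{\mathbf m^\circ}=\sum_k\nabla f_{\mathbf m^{(k)}}-(K-1)\nabla f_{\hat{\mathbf m}^r}.
$$

One of the profiles on the right has gradient norm at least $\mathcal G(\omega^r)/(2K)$, and all of them have score at most $Q^r_{\mathbf m^\circ}$. Comparing with that profile proves (8) with $\mathcal G/(2K)$ in place of $\mathcal G$.

### C. Large Mask Families

When $M$ is exponential, one can ask for masks that are nearly optimal under local changes. Give each $m\in\mathcal M_k$ a neighborhood of at most $D$ masks, including $m$. An example is the set of masks obtained by swapping at most one unit.

Start from a profile $\mathbf m^0$ with $f_{\mathbf m^0}(\omega^0)-\inf\Phi\le\Delta$, and fix $\delta\ge2\Delta/R$. In each round, one common coin selects between two actions.

- With probability $p=\Delta/(\delta R)$, the model stays fixed. Each client queries every neighbor $n'=\lceil4D\tau^2/\delta^2\rceil$ times and switches to the one with the lowest average loss.
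- Otherwise the masks stay fixed. The server takes a gradient step using $E$ queries per client, with $\eta$ as in Theorem 1.

Let $\Gamma_r^{\rm loc}$ be the average over clients of the loss of the current mask minus that of its best neighbor.

**Proposition 1.** *Under Assumptions 1–2, this procedure satisfies*

$$
\frac1R\sum_{r<R}\mathbb E\|\nabla f_{\mathbf m^r}(\omega^r)\|^2\le\frac{10L\Delta}{R}+10\sqrt{\frac{L\Delta\sigma^2}{KER}},
\qquad
\frac1R\sum_{r<R}\mathbb E\Gamma^{\rm loc}_r\le\frac{5\delta}2 .
$$

*Switching costs at most $Dn'\Delta/\delta$ queries per client in expectation.*

*Proof.* Consider the potential $f_{\mathbf m^r}(\omega^r)$. In conditional expectation, a switching round changes it by at most $-\Gamma_r^{\rm loc}+2\tau\sqrt{D/n'}\le-\Gamma_r^{\rm loc}+\delta$. A gradient round changes it by at most $-\frac\eta2\|\nabla f_{\mathbf m^r}(\omega^r)\|^2+\Delta/(2R)$. As $p\le1/2$, telescoping gives

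$$
\sum_{r<R}\mathbb E\Big[p\,\Gamma^{\rm loc}_r+\frac\eta4\|\nabla f_{\mathbf m^r}(\omega^r)\|^2\Big]\le\Delta+pR\delta+\frac\Delta2=\frac{5\Delta}2 .
$$

Both inequalities follow. The expected number of switching rounds is $\Delta/\delta$. $\blacksquare$

With the other parameters fixed, $\delta$ of order $R^{-1/3}$ keeps the switching cost at $O(R)$. So the gradient rate $1/\sqrt{KER}$ is always available at masks that are approximately and locally optimal. We next show that it is unavailable at exactly optimal masks.

## V. Lower Bound Analysis

### A. Hard Instance

The instance is a sequence of stages, each opened by a hidden sign vector that we call its key. The optimal masks push the model toward the key. However, a client's answers carry no information about the key until that client has seen all of its own $q$ rarely revealed shares. This is what prevents a speedup in $K$.

Behind each stage lies a long descent. Along it, the optimal masks switch to those of the next stage so slowly that gradient noise hides the change.

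Fix integers $T,n\ge1$ and $q\ge5$ with $q\equiv1\pmod 4$ and $K\ge64q^3$. Fix also a real $W\ge q$. In this section, $O(\cdot)$ hides only absolute constants.

**Keys and Shares.** Divide the clients $k<K$ as evenly as possible into $q$ groups, and let $i(k)$ be the group of client $k$. Each group has at least $K/(2q)$ members.

Independently for each stage $t\le T$, draw a uniform key $s_t\in\{\pm1\}^q$. Given the key, draw independently for each $k<K$ a vector of shares $(\gamma_{k,t,j})_{j\le q}$, uniform among the sign vectors with product $s_{t,i(k)}$. Set $b_{k,t}=\sum_j\gamma_{k,t,j}$, so that $1\le|b_{k,t}|\le q$.

**Stages.** The model is $\omega=(y_1,\dots,y_T,x)$, with $y_t\in\mathbb R^q$ and $x\in\mathbb R$. Define

$$
z_{t,i}=s_{t,i}y_{t,i},\qquad c_t=-\ln\sum_{i=1}^qe^{-z_{t,i}} .
$$

The gradient of $c_t$ in $z_t$ is a probability vector, and its Hessian has norm at most one. Also,

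$$
\min_iz_{t,i}-\ln q\le c_t\le\min_iz_{t,i}. \tag{11}
$$

In particular, $c_t>0$ requires $\operatorname{sgn}(y_t)=s_t$.

Fix a smooth nondecreasing function $\kappa$ with $\kappa=0$ on $(-\infty,\frac12]$, $\kappa=1$ on $[1,\infty)$ and $\kappa'\le3$. Put

$$
\vartheta_t=\frac\pi2\Big(1-\kappa\Big(\frac{c_t}W\Big)\Big),\qquad
\chi_t=\sin^2\vartheta_t\prod_{j<t}\cos^2\vartheta_j,
$$

$$
\psi(c)=\int_0^c\kappa(a)\Big(1-\kappa\Big(\frac a{2W}\Big)\Big)da,\qquad
\rho(a)=\frac12\tanh\frac aq .
$$

The function $\psi$ is nondecreasing, vanishes on $(-\infty,\frac12]$, has slope one on $[1,W]$ and is at most $2W$. The function $\rho$ is odd and increasing, with $|\rho|<\frac12$ everywhere and $\rho'\ge1/(5q)$ on $[-q,q]$.

**Losses and Masks.** Let $\nu=1/(80q^3)$ and $A=KW$. Define

$$
B_k(y)=\sum_t\chi_t\big(b_{k,t}+\rho(y_{t,i(k)})\big),\qquad
U(y)=\nu\sum_{t,i}\sqrt{1+y_{t,i}^2}-\lambda\sum_t\psi(c_t).
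$$

Here $\lambda=(C_1+2)q$, where $C_1$ is the absolute bound on $\|\nabla B_k\|$ obtained in the proof of Lemma 3. The losses are

$$
\begin{aligned}
F_k&=U(y)+\big(1-2\kappa(x/A)\big)B_k(y)\qquad(k<K),\\
F_K&=U(y)+K\sqrt{K^2+(x-2A)^2}.
\end{aligned}
$$

Client $K$ has only the dense mask. Every other client has the dense mask and the mask that removes $x$. For $x\ge A$, their losses are $U-B_k$ and $U+B_k$, respectively. The initial point is $y=0$, $x=2A$.

**Sample Losses.** Client $K$ answers exactly. A query by client $k<K$ draws independent Bernoulli coins $\xi_1,\dots,\xi_q$ with mean $p=1/(2n)$. Its sample loss is $F_k$ with every $b_{k,t}$ replaced by $\sum_j\xi_j\gamma_{k,t,j}/p$. The answer is the value and masked gradient of this sample loss at the masked point.

### B. Properties of the Instance

**Lemma 3.** *For an absolute constant $C_0\ge3$, every such instance satisfies Assumptions 1–2 with smoothness $C_0q$, initial gap $C_0qTW$, loss variance $C_0qn$ and gradient variance $C_0qn/W^2$. Moreover, $\|\nabla F_k\|=O(q\sqrt T+K)$ everywhere.*

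*Proof.* **Bounding the weights $\chi_t$.** Let $P_t=\prod_{j<t}\cos\vartheta_j$. Define $X_t=P_t\sin\vartheta_t$ for $t\le T$ and $X_{T+1}=P_{T+1}$. Then $X$ is a unit vector in spherical coordinates, and $\chi_t=X_t^2$.

Its derivatives in $\vartheta$ are $\partial_jX=P_jY_j$, where the $Y_j$ are orthonormal and $Y_j$ depends only on $\vartheta_j,\dots,\vartheta_T$. Furthermore,

$$
\|\partial_j^2X\|\le1,\qquad
\partial_i\partial_jX=(\partial_iP_j)Y_j\quad(i<j),\qquad
\|\nabla P_j\|^2\le\sum_{i<j}X_i^2\le1 .
$$

Along a direction $v$ in $\vartheta$, the first derivative of $X$ thus has norm at most $\|v\|$. The second has norm at most

$$
\|v\|^2+2\Big(\sum_jv_j^2\langle\nabla P_j,v\rangle^2\Big)^{1/2}\le3\|v\|^2 .
$$

Each $\vartheta_t$ depends only on the block $y_t$ and has gradient and Hessian $O(1/W)$. So along any unit direction in $y$, the first two derivatives of $X$ are $O(1/W)$, uniformly in $T$.

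**Bounding the losses.** Write $B_k=X^\top\Lambda X$, where $\Lambda$ is diagonal with entries $b_{k,t}+\rho(y_{t,i(k)})$ and a final zero. We have $\|\Lambda\|\le q+1$, and the first two directional derivatives of $\Lambda$ have norm at most one. Since $W\ge q$,

$$
|B_k|\le q+1,\qquad\|\nabla B_k\|\le C_1,\qquad\|\nabla^2B_k\|=O(1).
$$

The Hessian of $U$ is block diagonal with norm $O(q)$, and $\|\nabla U\|=O(q\sqrt T)$. The factor $1-2\kappa(x/A)$ is bounded by one and has first two derivatives $O(1/A)$. The last term of $F_K$ is $1$-smooth and $K$-Lipschitz, and it is minimized at the initial point. This proves the smoothness and gradient bounds.

Since $U\ge U(0)-2\lambda TW$, the initial gap is at most $2\lambda TW+2(q+1)$.

**Bounding the noise.** The sample loss minus $F_k$ equals

$$
\sum_{j=1}^q\Big(\frac{\xi_j}p-1\Big)\Big[\big(1-2\kappa(x/A)\big)\sum_t\chi_t\gamma_{k,t,j}\Big].
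$$

The coefficients are independent and centered, with variance at most $2n$. Each bracket has absolute value at most one. By the bound on $X$, its gradient is $O(1/W)$. The two variance bounds follow. $\blacksquare$

Call an instance *aligned* if, for all $t$ and $i$,

$$
v_{t,i}:=\frac1K\sum_{k:\,i(k)=i}s_{t,i}\operatorname{sgn}(b_{k,t})\ge\frac1{8q^{3/2}} .
$$

An aligned instance has no nearly stationary point before the last stage is opened.

**Lemma 4.** *In an aligned instance, if $c_T\le0$ at $\omega$, then $\|\nabla f_{\mathbf m}(\omega)\|\ge\nu/2$ for every profile $\mathbf m$ that is optimal at $\omega$.*

*Proof.* **If $x<A$**, client $K$ contributes at most $-1/\sqrt2$ to $\partial_xf_{\mathbf m}$. The other clients contribute at most $6(q+1)/A\le1/5$ in total. Hence $\partial_xf_{\mathbf m}\le-1/2$.

Now let $x\ge A$, and let $t$ be the first stage with $c_t<W$.

**If $c_t\ge1$**, then $\psi'(c_t)=1$. Choose $i$ with $\partial c_t/\partial z_{t,i}\ge1/q$. Then

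$$
\frac{\partial f_{\mathbf m}}{\partial z_{t,i}}\le\nu+C_1-\frac\lambda q\le-1 .
$$

**If $c_t<1$**, hold the other blocks fixed. Near $y_t$ we have $\chi_t=1$ and $\chi_j=0$ for $j\ne t$. So $B_k=b_{k,t}+\rho(y_{t,i(k)})$, which has the sign of $b_{k,t}$. The unique optimal mask of client $k<K$ therefore has loss $U-\operatorname{sgn}(b_{k,t})B_k$.

By (11), some coordinate $z=z_{t,i}$ is below $1+\ln q\le q$. For this coordinate,

$$
\frac{\partial f_{\mathbf m}}{\partial z_{t,i}}\le\frac{\nu z}{\sqrt{1+z^2}}-v_{t,i}\,\rho'(z).
$$

If $z<-q$, the first term is at most $-\nu/2$ and the second is nonpositive. If $|z|\le q$, then $v_{t,i}\rho'(z)\ge q^{-5/2}/40\ge2\nu$, so the derivative is at most $-\nu$. $\blacksquare$

It remains to show that opening all stages takes $nT$ steps.

**Lemma 5.** *Consider any algorithm with budget less than $nT$. With probability at least $1-3KnT^22^{-q}$, the instance is aligned and the output has $c_T\le0$.*

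*Proof.* **For alignment**, let $\gamma$ be uniform in $\{\pm1\}^q$ and put $\mu=\mathbb E[\operatorname{sgn}(\sum_j\gamma_j)\prod_j\gamma_j]$. Averaging over $\gamma_q$ leaves only the outcomes whose first $q-1$ signs sum to zero. Those signs have product $(-1)^{(q-1)/2}=1$, so

$$
\mu=2^{-(q-1)}\binom{q-1}{(q-1)/2}\ge\frac1{2\sqrt q}.
$$

Negating $\gamma$ reverses both factors in the definition of $\mu$. The mean is therefore $\mu$ conditionally on either value of the product.

Given the keys, the summands of $v_{t,i}$ are thus independent signs with mean $\mu$. By Hoeffding's inequality, their average over a group is below $\mu/2$ with probability at most $\exp(-K/(64q^2))\le e^{-q}$. Otherwise $v_{t,i}\ge\mu/(4q)\ge q^{-3/2}/8$. So alignment fails with probability at most $Tqe^{-q}$.

**For the output**, pad the algorithm to $nT$ steps and let it query its output in the last step. Split the steps into $T$ epochs of length $n$. Draw in advance the coins of every client and step.

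Call the coins *incomplete* if, for every client $k<K$ and every epoch, some index $j$ has $\xi_j=0$ throughout that epoch. This fails with probability at most $KT(np)^q=KT2^{-q}$. Fix incomplete coins and the algorithm's seed. They are independent of the keys and shares.

Define a *truncated run*, in which epoch $t$ uses the sample losses with $c_t,\dots,c_T$ replaced by zero. A query in epoch $t$ is *early* if its true $c_j$ is positive for some $j\ge t$. At a query that is not early, the true and truncated sample losses agree in a neighborhood. Hence the two runs coincide if the truncated run has no early query.

In epoch $t$ of the truncated run, $\chi_j=0$ for $j>t$. All queries through that epoch are therefore determined by two things: the keys and shares of the stages before $t$, and a fixed proper subset of each client's stage-$t$ shares. A proper subset of shares is uniform whatever the key is. So these queries are independent of $(s_t,\dots,s_T)$.

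By (11), each query is then early with probability at most $T2^{-q}$. There are $KnT$ queries. If none is early, the output has $c_T\le0$. Adding the three failure probabilities proves the lemma. $\blacksquare$

### C. Minimax Rates

Recall $\epsilon_0$ and $N_\epsilon$ from (10).

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $q$ be the least integer with $q\ge5$, $q\equiv1\pmod4$ and $2^q\ge8KN_\epsilon^2$. Suppose $K\ge64q^3$ and $\epsilon\le c\,\epsilon_0/q^5$.*

*(a) For every randomized algorithm with budget at most $cN_\epsilon/q^{19}$, there is an instance with $M=2$ satisfying Assumptions 1–2 on which the output $\hat\omega$ has $\mathbb E\,\mathcal G(\hat\omega)^2>\epsilon^2$.*

*(b) If the budget is at most $cL^2\tau^2/(q^{15}\epsilon^4)$, there is such an instance that also satisfies Assumption 3.*

*Proof.* **For (a)**, replace every loss and sample loss $F$ by $\alpha\beta F(\cdot/\beta)$, and multiply the initial point by $\beta$. This rescaling commutes with masking. Choose

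$$
\alpha=\frac{3\epsilon}\nu,\quad
\beta=\frac{C_0q\alpha}L,\quad
W=\frac\tau{\sigma\beta},\quad
n=\Big\lfloor\frac{\tau^2}{C_0q\alpha^2\beta^2}\Big\rfloor,\quad
T=\Big\lfloor\frac{\Delta\sigma}{C_0q\alpha\tau}\Big\rfloor .
$$

Here $\alpha=240q^3\epsilon$. For small $c$, the condition on $\epsilon$ gives $W\ge q$ and $T\ge1$. It also gives $n=\lfloor W^2\sigma^2/(C_0q\alpha^2)\rfloor\ge1$.

By Lemma 3, the rescaled smoothness, initial gap, loss variance and gradient variance are at most

$$
\frac{C_0q\alpha}\beta=L,\qquad
C_0q\alpha\beta TW\le\Delta,\qquad
C_0qn\alpha^2\beta^2\le\tau^2,\qquad
\frac{C_0qn\alpha^2}{W^2}\le\sigma^2 .
$$

Before rounding, $nT=N_\epsilon/(240^5C_0^4q^{19})$, and rounding loses at most a factor of four. So for small $c$ the budget is less than $nT$. Also $nT^2\le N_\epsilon^2$, so the failure probability in Lemma 5 is at most $3/8$.

By Lemmas 4 and 5, $\mathcal G(\hat\omega)\ge\alpha\nu/2=3\epsilon/2$ with probability at least $5/8$. Thus $\mathbb E\,\mathcal G(\hat\omega)^2>\epsilon^2$ on average over the keys and shares, and hence for some fixed choice of them.

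**For (b)**, keep $\alpha,\beta,W,n$, but take $T=1$, $\chi_1\equiv1$ and $\psi\equiv0$. Each $B_k$ now has constant sign. The dense loss minus the sparse loss is $-2\kappa(x/A)B_k$, so Assumption 3 holds.

The bounds of Lemma 3 remain valid. Lemma 4 needs only its cases $x<A$ and $c_1<1$, which are unchanged. Lemma 5 holds with the truncated run equal to the true run. Therefore every budget below $n$ fails as in (a). Finally, $n\ge L^2\tau^2/(2\cdot240^4C_0^3q^{15}\epsilon^4)$. $\blacksquare$

**Tightness.** For bounded $M\ge2$, in the range of Theorem 3, part (a) and Corollary 1 determine the minimax budget:

$$
\widetilde\Theta\Big(\frac{L^2\Delta\sigma\tau}{\epsilon^5}\Big)\ \text{queries per client},
$$

where the tilde hides powers of $\log(KN_\epsilon)$. By Lemma 4, the lower bound does not depend on how ties are resolved in (1).

Part (b) shows that the last term of (6) is necessary up to logarithms. The middle term is necessary by [7]. That paper proves that, for $\epsilon\le c\sqrt{L\Delta}$, every randomized algorithm needs $\Omega(L\Delta\sigma^2/\epsilon^4)$ stochastic gradients to reach $\mathbb E\|\nabla F\|\le\epsilon$ on some $L$-smooth $F$ with gap $\Delta$. To apply it, give every client this function and only the dense mask.

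**Role of the FedLPS Assumptions.** Let $\epsilon\to0$ with $K=\lceil\log^4(1/\epsilon)\rceil$. The rescaled gradient bound $O(\alpha(q\sqrt T+K))$ of Lemma 3 then tends to zero. So the hard instances satisfy the bounded-gradient and bounded-heterogeneity assumptions of [1] with any fixed positive constants.

Even under those assumptions, no algorithm can guarantee $\mathbb E\mathcal G^2\le\mathrm{poly}(K)\,(ER)^{-a}$ with $a>2/5$. In particular, at fixed $E$, the rate $R^{-1/2}$ in (2) cannot extend to $\mathcal G$ without a hypothesis on the masks.

## VI. Related Work

**Sparse Federated Training.** The closest results are Theorem 1 of FedLPS [1] and Theorem 1 of FedSpa [2]. Both measure stationarity at optimal masks, and both depend on a mask-error ratio along the trajectory. Zhou et al. [3], FIARSE [4] and FedFIbOS [5] measure stationarity of the dense objective and retain an error due to masking. Deng et al. [6] prove convergence for objectives induced by prescribed random or rolling masks. We know of no earlier matching upper and lower bounds for stationarity at optimal masks that must be learned.

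**Minima of Smooth Losses.** Ding et al. [8] obtain an $O(1/R)$ rate for sum-of-minimum problems using exact losses and gradients. The procedure in Proposition 1 is a noisy, local version of their Lloyd-type alternation. Ghosh et al. [9] select cluster models by empirical loss and analyze the strongly convex case. Pang et al. [10] introduced the comparison of candidate steps for all nearly active pieces to reach directional stationarity; see [11] for recent extensions. Rule (5) adapts that idea to noisy information.

**Tracking Function Values.** Zhang and Xiao [12] and Tran-Dinh et al. [13] obtain order $\epsilon^{-5}$ function evaluations for stochastic compositions with a nonsmooth convex outer function. Their estimators evaluate one sample at two points under sample-wise Lipschitz assumptions. The outer function in (1) is not weakly convex, and our queries need only bounded variance. First-order corrections of value estimates appear in [12]. Integrating stochastic derivatives along the path follows Arjevani et al. [14], who track gradients with Hessian-vector products.

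**Oracle Lower Bounds.** Sequential hard instances and Bernoulli revelation come from Carmon et al. [15] and Arjevani et al. [7]. Parity shares are a standard secret-sharing device [16]. Their use here is a discrete analogue of moment matching in the estimation of nonsmooth functionals [17]. Our construction adds the keys encoded in optimal masks and the slow exchange of masks between stages, which supplies the extra factor $1/\epsilon$.

## VII. Conclusion

We replaced the mask-error condition in the FedLPS theorem by an explicit cost for learning the masks, and showed that this cost is optimal up to logarithms. The squared gradient at the optimal masks decays as $N^{-1/2}$ when those masks are fixed and as $N^{-2/5}$ in general. Neither upper bound needs bounded gradients or bounded heterogeneity.

The results are theoretical and assume full participation. They do not establish convergence of the importance-based mask rule of FedLPS itself. The optimal dependence on $M$ remains open, as does the general rate when $K$ stays constant and $\epsilon\to0$.
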